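# On finite obstructions in the intrinsic complexity of learning from texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic complexity of a learning problem is commonly measured by reducing it to a $Q$-class. We study strong reductions that may use an arbitrary oracle. For these we prove that every $Q$-class, and more generally every countable chain, has a finite list of obstructions: a learnable class is reducible to it exactly when no obstruction is reducible to that class. A single obstruction decides whether a learnable class is reducible to some $Q$-class. Another decides whether it is reducible to some scattered chain. The oracle is necessary: for computable reductions, no $Q$-class has even a countable list of obstructions.

## 1 Introduction

This paper asks what can prevent a class of languages from being learned by a strategy of a prescribed type. Take first the type $\mathit{INIT}$, whose conjectures climb a chain of order type $\omega$. It cannot handle a class in which some language has infinitely many sublanguages. Take next the type $\mathit{COINIT}$, whose conjectures climb a chain of order type $\omega^*$. It cannot handle a class containing a language whose every finite sample fits infinitely many members. This second obstacle can occur even when no language of the class contains another. Does every type of strategy have a short list of such obstacles?

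The setting is *intrinsic complexity* [FKS95, JS96], where learning problems are compared by reductions. Jain, Kinber and Wiehagen [JKW01] composed basic strategies into a hierarchy of *$Q$-classes*. Jain and Kinber [JK03] added a third basic type, $\mathit{HALF}$, and proposed the hierarchy as a scale for geometrical concepts. They found a gap. For their open semi-hulls with $n$ corners, the best upper bound is $(\mathit{INIT},\mathit{COINIT})$ repeated $n$ times, yet not even $(\mathit{INIT},\mathit{COINIT})$ is reducible to the semi-hulls. So lower bounds taken from the hierarchy do not always explain why a cheaper strategy is impossible.

We show that matching lower bounds exist for every learnable class, and that finitely many suffice for each strategy. In (a)–(c), learners and reductions may use an arbitrary oracle.

**(a)** For every countable chain $C$ there are finitely many learnable classes $\mathcal O_1,\dots,\mathcal O_r$ such that each learnable $\mathcal L$ satisfies exactly one of two conditions: $\mathcal L$ is reducible to $C$, or some $\mathcal O_i$ is reducible to $\mathcal L$ (Theorem 4). This covers all $Q$-classes and their countable transfinite analogues. The proof does not bound $r$.

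**(b)** Among the learnable classes reducible to no $Q$-class, there is a least one. It contains no infinite chain, so no $Q$-class is reducible to it either (Theorem 5).

**(c)** Among the learnable classes reducible to no scattered chain, there is a least one. It is not complete (Theorem 6).

**(d)** For computable reductions, (a) fails for every $Q$-class, even if countably many obstructions are allowed (Theorem 7).

An obstruction, when present, also rules out computable reductions. If none is present, any remaining difficulty is one of computability.

The closest earlier work is [JKW01], which characterizes the classes reducible to a $Q$-class by the existence of suitable codings. Our theorems give a certificate for the opposite answer. We use the topological reading of learnability and reductions due to de Brecht and Yamamoto [dBY10]. De Brecht [dB18] proved a finite obstruction theorem for a different property of spaces, that of being quasi-Polish.

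There are also precedents in order theory. When $\mathcal L$ is itself restricted to be a chain, (a) follows from Laver's theorem [Lav71]. The countable partial orders having a linear extension inside $\omega$, $\omega^*$, $\omega+\omega^*$ or the integers were characterized by Milner and Pouzet and by Frittaion and Marcone (see [FM12]). Corollary 1 gives a finite list of forbidden partial orders for every countable chain. Our proof uses Laver's decomposition of scattered chains and the minimal bad array method of Nash-Williams [NW65]. The use of maxima and minima of solutions in Section 5 has a finite counterpart in constraint satisfaction [CDK08].

Sections 2 and 3 fix notation and describe reductions. Section 4 defines *terms*, from which the obstructions are built. Section 5 locates the failure of a strategy at a single language, under suitable hypotheses. Section 6 proves (a), Section 7 proves (b) and (c), and Section 8 proves (d).

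## 2 Notation and Preliminaries

$N$ is the set of natural numbers. A *language* is a subset of $N$, and a *class* is a countable set of languages. Texts and $\mathbf{TxtEx}$-identification are as in [Gol67]. A *tell-tale* for $L\in\mathcal L$ is a finite $F\subseteq L$ such that no $L'\in\mathcal L$ satisfies $F\subseteq L'\subsetneq L$. We call $\mathcal L$ *learnable* if each member has a tell-tale. By [Ang80], this means that $\mathcal L$ is identifiable from texts relative to some oracle. Every class in $\mathbf{TxtEx}$ is learnable.

Give $\mathcal L$ the topology with basic open sets $\{L\in\mathcal L\mid F\subseteq L\}$, for finite $F$. The closure of $\{L\}$ consists of the members contained in $L$. Hence $\mathcal L$ is learnable iff it is a space in the following sense.

**Definition 1.** A *space* is a countable, second countable topological space in which $D(x)=\mathrm{cl}\{x\}\setminus\{x\}$ is closed for every $x$. We write $y<x$ for $y\in D(x)$. Neighbourhoods are open. A *punctured neighbourhood* of $x$ is a set $U\setminus \mathrm{cl}\{x\}$, where $U$ is a neighbourhood of $x$.

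The relation $<$ is a strict partial order, and every subset of a space is a space.

A *chain* is a countable linear order, with the upward closed sets as open sets. It is homeomorphic to the class of its principal initial segments. A chain is *scattered* if the rationals do not embed in it.

The classes $\mathit{INIT}$, $\mathit{COINIT}$ and $\mathit{HALF}$ correspond in this way to $\omega$, $\omega^*$ and $\omega^*+\omega$. For a nonempty finite sequence $Q$ of these three names, the *$Q$-class* $\mathcal L^Q$ of [JK03] corresponds to the lexicographic product, with the first coordinate most significant. It is a scattered chain.

## 3 Reductions

**Definition 2.** [JS96] $\mathcal L\le^{\mathbf{TxtEx}}\mathcal L'$ if there are computable operators $\Theta,\Psi$ such that, for every $L\in\mathcal L$:

- $\Theta$ turns all texts for $L$ into texts for a single language $\Theta(L)\in\mathcal L'$;
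- $\Psi$ turns every sequence converging to a grammar for $\Theta(L)$ into a sequence converging to a grammar for $L$.

We write $\mathcal L\le\mathcal L'$ if this holds with operators and grammars relativized to some oracle in which all the languages are r.e.

**Proposition 1** (based on [dBY10]). *For learnable classes, $\mathcal L\le\mathcal L'$ iff there is a continuous injection from $\mathcal L$ to $\mathcal L'$.*

*Proof.* Suppose $\Theta,\Psi$ are given. Any finite part of $\Theta(L)$ is produced from a finite initial segment of a text for $L$. Every language containing the data of that segment has a text beginning with it. So $L\mapsto\Theta(L)$ is continuous. It is injective because $\Psi$ recovers $L$.

Conversely, let $\varphi$ be a continuous injection. Let the oracle code both classes, their tell-tales, $\varphi$, and the pairs $(F,y)$ such that $y\in\varphi(L)$ whenever $F\subseteq L\in\mathcal L$. Then $\Theta$ enumerates $y$ once such an $F$ has appeared. The operator $\Psi$ runs a learner for $\mathcal L'$ on the language of the current grammar and applies $\varphi^{-1}$ to the result. ∎

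From now on a *reduction* between spaces is a continuous injection, and $X\le Y$ means that one exists. Part (a) of the next proposition is the oracle form of the completeness theorem of [JKW01]. Part (b) shows that all our obstructions can be taken to be ordinary learning problems.

**Proposition 2.** *(a) Every space is reducible to the chain of rationals.*

*(b) Every space is homeomorphic to a class of recursive languages in $\mathbf{TxtEx}$.*

*Proof.* List the points as $x_0,x_1,\dots$, allowing repetitions.

(a) Maintain a finite ordered partition of the space in which every final segment of parts has open union. At stage $n$, replace the part $Z$ containing $x_n$ by $Z\cap D(x_n)$, $\{x_n\}$ and $Z\setminus\mathrm{cl}\{x_n\}$, in this order. The invariant is preserved. In the limit we get a linear order whose principal final segments are open. Any embedding $r$ of this order into the rationals is a reduction. We may also require the image of each point to lie in a dense set prescribed for that point.

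(b) Fix a base $V_0,V_1,\dots$. We choose recursive sets $K_n$ and attach a basic set $V(p)$ to every $p\in N$. We arrange that every basic set is used, and that $p\in K_n$ iff $x_n\in V(p)$.

Before stage $n$, the sets $K_0,\dots,K_{n-1}$ and finitely many $V(p)$ are fixed. The pattern $\{x_m\mid m<n,\ p\in K_m\}$ of each $p$ is the trace on $\{x_0,\dots,x_{n-1}\}$ of a basic set, and of $V(p)$ if that is fixed. Every such trace is the pattern of infinitely many $p$.

At stage $n$, attach a fitting basic set to $n$ if $n$ is still free, and attach $V_n$ to a free number that it fits. The numbers with a given pattern form an infinite recursive set, and the pattern extends to $x_n$ as a trace in one or two ways. If there are two, split the set into two infinite recursive parts that respect the attachments. This defines $K_n$.

Partition the rationals recursively into dense sets $R_0,R_1,\dots$. Choose $r$ in (a) so that $r(x_n)\in R_e$ for a grammar $e$ of $K_n$. The languages $K_n\oplus\{q\mid q\le r(x_n)\}$ form a homeomorphic copy of the space. A learner identifies them by decoding the largest rational seen. ∎

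## 4 Definitions for Terms and some Propositions

Informally, a frame is a finite partial order together with infinitely many copies of simpler spaces. The copies converge to one point of the order and lie below another.

**Definition 3.** Let $E$ be a finite partial order, and add a least element $\bot$ and a greatest element $\top$. For $u<v$ in $E\cup\{\bot,\top\}$, let $S(u,v)$ be a countable set of spaces. The *frame* $\mathrm{Fr}(E,S)$ is the disjoint union of $E$ and, for all $u<v$, $P\in S(u,v)$ and $n\in N$, a copy of $P$. We say that this copy is *attached to* $(u,v)$ and has *index* $n$. A set $V$ is open iff:

1. $V\cap E$ is upward closed, and $V$ meets each copy in an open set;
2. if $V$ meets a copy attached to $(u,v)$ and $v\in E$, then $v\in V$;
3. if $u\in V\cap E$, then for some $n_0$, $V$ contains all copies of index at least $n_0$ attached to pairs $(u,v)$.

For $e\in E$, let $V(e,n)$ consist of the points $u\ge e$ of $E$ and the copies of index at least $n$ attached to pairs $(u,v)$ with $u\ge e$. These sets form a neighbourhood base at $e$. A point in a copy attached to $(u,v)$ has a base of sets $U\cup V(v,n)$, where $U$ is open in the copy and $V(\top,n)=\emptyset$. The closure of a point in a copy is its closure within that copy, and $V(e,0)\cap\mathrm{cl}\{e\}=\{e\}$. So the frame is a space, each copy keeps its topology, and $E$ keeps its order.

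In any space $X$ we use the conventions that $D(\top)=X$ and that $X$ is the only neighbourhood of $\bot$. Maps are understood to fix $\bot$ and $\top$. Definition 3 immediately gives the following test.

**Proposition 3.** *An injection $\varphi$ from $\mathrm{Fr}(E,S)$ to a space is continuous iff it is continuous on each copy, is order preserving on $E$, and satisfies the following for all $u<v$:*

- *copies attached to $(u,v)$ are mapped into $D(\varphi(v))$;*
- *each neighbourhood of $\varphi(u)$ contains the images of all such copies of sufficiently large index.*

**Definition 4.** *Terms* are defined inductively. If $m\ge0$ and $S_0,\dots,S_m$ are countable, possibly empty, sets of terms, then $T=[S_0,\dots,S_m]$ is a term. Its *entries* are the $S_i$, and its *children* are their members.

As a space, $T$ is the frame on a chain $e_1<\dots<e_m$, called the *spine*, with $S(e_i,e_{i+1})=S_i$. Here $e_0=\bot$ and $e_{m+1}=\top$, and all other sets $S(u,v)$ are empty. The *$n$-th tail* of $T$ is obtained by deleting the copies of index less than $n$.

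Each tail of $T$ is homeomorphic to $T$. The term $[\emptyset]$ is the empty space, and $\bullet=[\emptyset,\emptyset]$ is a point.

We write $T*T'$ for the term obtained by concatenating the two lists of entries. It consists of a copy of $T$, a copy of $T'$, and a new spine point $e$. We have $D(e)=T$, and every neighbourhood of $e$ contains a tail of $T'$.

**Proposition 4.** *Let $X$ be a space.*

*(a) Suppose countably many terms $P_t$ and sets $Z_t\subseteq X$ satisfy $P_t\le Z_t\setminus W$ for every finite $W$. Then there are reductions $P_t\to Z_t$ with pairwise disjoint images.*

*(b) Let $E\subseteq X$ be finite, with the inherited order, and let each $S(u,v)$ be a countable set of terms. Suppose $P\le (U\cap D(v))\setminus W$ for all $P\in S(u,v)$, all neighbourhoods $U$ of $u$ and all finite $W$. Then $\mathrm{Fr}(E,S)\le X$.*

*Proof.* (a) Unfold $P_t$ into a tree of *occurrences*: $P_t$ itself, its copies, their copies, and so on. Each point lies in the spine of exactly one occurrence. Process the occurrences of all the $P_t$ in one sequence, parents first. We assign to each occurrence an occurrence of the same term, and we keep a finite set $W$ of reserved points of $X$.

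For the root $P_t$, choose a reduction $\varphi_t:P_t\to Z_t\setminus W$ and assign the root to itself. Now consider a copy of index $n$ whose parent was assigned the occurrence $o$. Assign to it an unused copy of the same term, in the same entry of $o$, that has index at least $n$ and whose $\varphi_t$-image misses $W$. Such a copy exists since $\varphi_t$ is injective. In both cases, add to $W$ the $\varphi_t$-image of the spine of the assigned occurrence.

The assignment defines injections $\theta_t:P_t\to P_t$. They are continuous by Proposition 3 and induction on terms. The maps $\varphi_t\theta_t$ have disjoint images.

(b) Let $U_n(u)$ be a decreasing neighbourhood base at $u$. Use (a) to send the copies of index $n$ attached to $(u,v)$ into $(U_n(u)\cap D(v))\setminus E$. Then apply Proposition 3. ∎

For sets of terms, write $S\preceq S'$ if each member of $S$ is reducible to a member of $S'$. Following Higman [Hig52], write $[S_0,\dots,S_m]\trianglelefteq[S'_0,\dots,S'_{m'}]$ if there are $j_0<\dots<j_m$ with $S_i\preceq S'_{j_i}$ for all $i$.

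**Proposition 5.** *If $T\trianglelefteq T'$, then some reduction $T\to T'$ maps the $n$-th tail into the $n$-th tail for every $n$.*

*Proof.* Send $e_i$ to $e'_{j_i}$ for $1\le i\le m$. Reduce the copies of entry $i$ into distinct copies of entry $j_i$, without decreasing indices. Proposition 3 applies because $j_i+1\le j_{i+1}$ for $i<m$. ∎

**Theorem 1.** *Every set of terms has a finite subset such that each member of the set is $\trianglelefteq$-above a member of the subset.*

*Proof.* An *array* is a locally constant map $f$ on the infinite subsets $Z$ of an infinite set $V\subseteq N$. Put $Z^-=Z\setminus\{\min Z\}$. The array is *bad* for a quasi-order if $f(Z)$ is never below $f(Z^-)$. We use two standard facts.

- (Ramsey property [GP73].) Given a binary relation $R$, one can shrink $V$ so that $f(Z)\,R\,f(Z^-)$ holds for all $Z$ or for none.
- (Minimal bad array lemma [NW65, Sim85], in the form stated in [FPS23].) Let $\le'$ be a well-founded partial order contained in the quasi-order. For every bad array there is, after shrinking $V$, a bad array $g$ pointwise $\le'$-below it which is minimal. Minimal means that no bad array on a further infinite subset is pointwise strictly $\le'$-below $g$.

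**Claim 1.** *If $f$ is a $\trianglelefteq$-bad array of terms, then after shrinking $V$ there is a $\le$-bad array $g$ such that $g(Z)$ is always a child of $f(Z)$.*

*Proof.* We may assume that $f$ is minimal for the order "is a suffix of the list of entries of". Let $S(Z)$ be the first entry of $f(Z)$. We may also assume that $S(Z)\preceq S(Z^-)$ holds always or never.

Suppose it always holds. By badness, every $f(Z)$ has at least two entries. Deleting the first entries then leaves a bad array, against minimality.

So it never holds. Choose $g(Z)\in S(Z)$ reducible to no member of $S(Z^-)$, with the choice depending only on these two sets. Then $g$ is a $\le$-bad array. □

Suppose there is a $\le$-bad array of terms. Take one that is minimal for the order generated by "is a child of". By Proposition 5 it is $\trianglelefteq$-bad, and Claim 1 contradicts its minimality. So there is no $\le$-bad array, and by Claim 1 there is no $\trianglelefteq$-bad array. Considering the arrays $Z\mapsto T_{\min Z}$, we see that every sequence of terms has $i<j$ with $T_i\trianglelefteq T_j$. This is equivalent to the theorem. ∎

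## 5 Schemes and Pivots

We now describe strategies that run finitely many substrategies in succession.

**Definition 5.** An *ideal* is a family $J$ of spaces that contains the finite spaces, is closed downward under $\le$, and contains $X$ whenever it contains $U$ and $X\setminus U$ for some open $U\subseteq X$. There are three types of *blocks* over $J$:

- the *bounded* block $J$;
- $\mathit{INIT}(J)$, the spaces in which the closure of every point is in $J$;
- $\mathit{COINIT}(J)$, the spaces in which every point has a neighbourhood in $J$.

The type and the ideal are part of the data of a block.

If $X\setminus\{x\}\in J$, then $X\in J$, as one sees by splitting $X$ into $D(x)$, $\{x\}$ and $X\setminus\mathrm{cl}\{x\}$. So ideals absorb finitely many points.

Every block over $J$ contains $J$ and is closed downward under $\le$. It also contains any space that is the union of two open, or of two closed, subsets belonging to it. For $J$ this is immediate. For $\mathit{INIT}(J)$ and open sets, note that an open set meeting $\mathrm{cl}\{x\}$ contains $x$. For $\mathit{COINIT}(J)$ and closed sets, choose a neighbourhood that meets each of the two sets in a member of $J$. The other two cases are trivial.

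**Definition 6.** A *scheme* is a sequence $\Gamma=(B_1,\dots,B_k)$ of blocks, with $k\ge 0$. A *level function* on $X$ is a map $h:X\to\{0,\dots,k+1\}$ such that each set $\{h\ge i\}$ is open. It is *admissible* if the *layer* $h^{-1}(i)$ is in $B_i$ for $1\le i\le k$. We write $X\in\Gamma$ if some admissible function, called a *witness*, has all its values in $\{1,\dots,k\}$.

The empty scheme contains only the empty space. Membership in a scheme is inherited downward under $\le$.

**Proposition 6.** *(a) The maximum and the minimum of two admissible functions are admissible.*

*(b) Let $h$ be a level function. Let $p,q$ be admissible with $p\le h\le q$ and $p(x)=q(x)=i\in\{1,\dots,k\}$. If $B_i$ is not bounded, then the layer $h^{-1}(i)$ satisfies the defining condition of $B_i$ at $x$.*

*Proof.* (a) A layer of $\max(h,h')$ is the union of two relatively open sets contained in the corresponding layers of $h$ and $h'$. For the minimum, the two sets are relatively closed.

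(b) On $\mathrm{cl}\{x\}$ we have $q\le i$, so $h=i$ implies $q=i$ there. This settles the type $\mathit{INIT}$. On the neighbourhood $\{p\ge i\}$ of $x$, $h=i$ implies $p=i$. This settles the type $\mathit{COINIT}$. ∎

Intuitively, a pivot is a language that its sublanguages force above some cut in the scheme, while its neighbours force it below that cut.

**Definition 7.** Let $k\ge1$.

- For $1\le j\le k$, the scheme $\Gamma_{\le j}$ is $(B_1,\dots,B_j)$, with $B_j$ replaced by $J$ if $B_j=\mathit{INIT}(J)$.
- For $0\le j<k$, the scheme $\Gamma_{>j}$ is $(B_{j+1},\dots,B_k)$, with $B_{j+1}$ replaced by $J$ if $B_{j+1}=\mathit{COINIT}(J)$.

A pair $(x,j)$ with $x\in X$ and $0\le j\le k$ is a *pivot* of $X$ if both of the following hold:

- $j=0$, or $D(x)\notin\Gamma_{\le j}$;
- $j=k$, or no punctured neighbourhood of $x$ is in $\Gamma_{>j}$.

The pivot is *proper* if $0<j<k$, or $j=0$ and $B_1$ has type $\mathit{COINIT}$, or $j=k$ and $B_k$ has type $\mathit{INIT}$.

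A pivot of a subspace is also a pivot of the whole space.

**Theorem 2.** *Let $\Gamma$ be a nonempty scheme.*

*(a) If $X$ has a pivot, then $X\notin\Gamma$.*

*(b) If $X\notin\Gamma$ and $X\setminus\{y\}\in\Gamma$, then $X$ has a proper pivot $(y,j)$.*

*(c) If $X\notin\Gamma$ and $\Gamma$ has no bounded block, then $X$ has a proper pivot.*

*Proof.* (a) Let $h$ be a witness, and fix $x$ and $j$. If $h(x)\le j$, then $h$ witnesses $\mathrm{cl}\{x\}\in\Gamma_{\le j}$. If $h(x)>j$, then $h$ witnesses that a small enough neighbourhood of $x$ inside $\{h\ge h(x)\}$ is in $\Gamma_{>j}$. So $(x,j)$ is not a pivot.

For (b) and (c), define two numbers for each $x$.

- $a(x)$ is the least $i\in\{1,\dots,k\}$ with $D(x)\in\Gamma_{\le i}$, or $k+1$ if there is none.
- $b(x)$ is the greatest $i\in\{1,\dots,k\}$ such that some punctured neighbourhood of $x$ is in $\Gamma_{>i-1}$, or $0$ if there is none.

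Then $(x,j)$ is a pivot whenever $b(x)\le j<a(x)$.

**Claim 2.** *There are admissible functions $g_x\ge1$ and $f_x\le k$ on $X$ with $g_x(x)=a(x)$ and $f_x(x)=b(x)$.*

*Proof.* If $a(x)=k+1$, take $g_x$ constant. Otherwise take the witness on $D(x)$, give $x$ the value $a(x)$, and use $k+1$ outside $\mathrm{cl}\{x\}$. The last block of $\Gamma_{\le a(x)}$ is bounded or of type $\mathit{COINIT}$. Adding $x$ to its layer is harmless, because ideals absorb a point and $x$ is isolated in $\mathrm{cl}\{x\}$.

If $b(x)=0$, take $f_x$ constant. Otherwise choose a neighbourhood $U$ of $x$ that misses $D(x)$ and has $U\setminus\{x\}\in\Gamma_{>b(x)-1}$. Take the witness there, with levels numbered as in $\Gamma$. Give $x$ the value $b(x)$, and use $0$ outside $U$. The first block of $\Gamma_{>b(x)-1}$ is bounded or of type $\mathit{INIT}$. Adding $x$ is again harmless, because $\{x\}$ is closed in $U$. □

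(b) Let $h_0$ be a witness on $X\setminus\{y\}$, and suppose $a(y)\le b(y)$. Put $h(y)=b(y)$, and put $h=\max(f_y,\min(g_y,h_0))$ elsewhere. The values of $h$ lie in $\{1,\dots,k\}$.

Write $\{h_0\ge i\}=V\setminus\{y\}$ with $V$ open. Since $g_y(y)\le f_y(y)$,
$$\{h\ge i\}=\{f_y\ge i\}\cup(\{g_y\ge i\}\cap V).$$
So $h$ is a level function. It is admissible on $X\setminus\{y\}$ by Proposition 6(a). As ideals absorb a point, only the condition at $y$ for an unbounded block remains to be checked. It follows from Proposition 6(b), with $p=f_y$ and $q=\max(f_y,g_y)$. Thus $X\in\Gamma$, a contradiction.

So $(y,j)$ is a pivot for $j=b(y)$. If it were not proper, then either $j=0$ and $\Gamma_{>0}=\Gamma$, or $j=k$ and $\Gamma_{\le k}=\Gamma$. In both cases a subset of $X\setminus\{y\}$ would lie outside $\Gamma$, which is impossible.

(c) Suppose there is no proper pivot. List $X$ as $x_0,x_1,\dots$, allowing repetitions. Put $G_{-1}=k+1$ and
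$$G_n=\min_{m\le n}g_{x_m},\qquad p_n=\max_{m\le n}\min(f_{x_m},G_{m-1}),\qquad q_n=\max(p_n,G_n).$$
These functions are admissible. Let $h=\max(1,\sup_n p_n)$. It is a level function with values in $\{1,\dots,k\}$, and $p_n\le h\le q_n$ for all $n$. We check that the layer of $x=x_n$ satisfies its defining condition at $x$.

If $p_n(x)=q_n(x)$, this is Proposition 6(b). Otherwise $p_n(x)<G_n(x)\le G_{n-1}(x)$, so $f_x(x)\le p_n(x)$. Hence
$$b(x)\le p_n(x)<q_n(x)\le a(x).$$
None of the pivots $(x,j)$ with $b(x)\le j<a(x)$ is proper. Note that if $k=1$, one of $j=0$ and $j=1$ would give a proper pivot. So only two cases remain.

*Case 1:* $b(x)=0$, $a(x)=1$ and $B_1=\mathit{INIT}(J)$. Then $h(x)=1$ and $D(x)\in J$, so $\mathrm{cl}\{x\}\in J$.

*Case 2:* $b(x)=k$, $a(x)=k+1$ and $B_k=\mathit{COINIT}(J)$. Then $h(x)=k$. A punctured neighbourhood of $x$ is in $J$, and hence so is a neighbourhood.

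The condition holds in both cases. So $X\in\Gamma$, a contradiction. ∎

## 6 Classes Which Are Not Reducible to a Given Chain

Let $G$ be a countable set of unbounded blocks. Let $\langle G\rangle$ consist of the spaces $X$ such that $X\setminus W\in\Delta$ for some finite $W$ and some scheme $\Delta$ with blocks from $G$. Concatenating schemes shows that $\langle G\rangle$ is an ideal. It is the least ideal including all blocks in $G$. In particular, $\mathit{FIN}=\langle\emptyset\rangle$ consists of the finite spaces.

**Definition 8.** *Tame* ideals are generated in ordinal stages. At each stage we add all $\langle G\rangle$ such that the blocks in $G$ are over ideals from earlier stages. The *rank* of a tame ideal is its first stage. A scheme is *tame* if its blocks are over tame ideals.

A block over an ideal of rank $\alpha$ has *weight* $(\alpha,0)$ if it is bounded, and $(\alpha,1)$ otherwise. Weights are ordered lexicographically. A scheme becomes *lighter* when a block is replaced by finitely many blocks, possibly none, of smaller weight. We take the transitive closure of this relation. It is well-founded, since it decreases the multiset of weights. For a proper pivot $(x,j)$, the schemes $\Gamma_{\le j}$ and $\Gamma_{>j}$ are lighter than $\Gamma$ whenever they are defined.

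The next theorem says that a failure to belong to a tame scheme is always caused by a term. The induction needs a version for shrinking neighbourhoods.

**Theorem 3.** *Let $\Gamma$ be tame. Let $Y_0\supseteq Y_1\supseteq\cdots$ be open subsets of a space, none of them in $\Gamma$. Then there are a term $T\notin\Gamma$ and a reduction $T\to Y_0$ such that each $Y_n$ contains the image of a tail of $T$.*

*Proof.* We use induction along "lighter", and take $Y_0$ as the ambient space.

Suppose $\Gamma$ is empty. If the $Y_n$ have a common point, take $T=\bullet$. Otherwise they are all infinite, and distinct points $y_n\in Y_n$ give a reduction of $T=[\{\bullet\}]$. From now on let $\Gamma$ have length $k\ge1$.

*Case 1: some $(x,j)$ is a proper pivot of every $Y_n$.*

If $j\ge1$, apply the induction hypothesis to $\Gamma_{\le j}$ and the relatively open subsets $Y_n\cap D(x)$ of $D(x)$. This gives a term $T_1$. If $j=0$, put $T_1=[\emptyset]$.

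If $j<k$, apply the induction hypothesis to $\Gamma_{>j}$ and the sets $U_n\setminus\mathrm{cl}\{x\}$, where $U_n$ is a decreasing neighbourhood base at $x$. This gives a term $T_2$. If $j=k$, put $T_2=[\emptyset]$.

Let $T=T_1*T_2$. Combine the two reductions and send the new spine point $e$ to $x$. The resulting map is injective. The image of $T_1$ lies below $x$. Every neighbourhood of $x$ contains the image of a tail of $T_2$, so in particular the spine of $T_2$ is mapped above $x$. By Proposition 3 the map is continuous.

Each $Y_n$ is a neighbourhood of $x$, so it contains the image of a tail of $T$. Finally, $(e,j)$ is a pivot of $T$, so $T\notin\Gamma$.

*Case 2: $Y_n\setminus W\in\Gamma$ for some $n$ and some finite $W$.*

Choose such a pair with $W$ as small as possible, and fix $y\in W$. Put $Y'_m=Y_{\max(m,n)}\setminus(W\setminus\{y\})$. These sets are open in $Y'_0$. None is in $\Gamma$, but $Y'_m\setminus\{y\}\in\Gamma$. By Theorem 2(b), each $Y'_m$ has a proper pivot $(y,j_m)$. Some value $j$ occurs infinitely often, and then $(y,j)$ is a pivot of every $Y'_m$. Apply Case 1 to these sets.

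*Case 3: all $Y_n$ equal one space $X$.*

If $\Gamma$ has no bounded block, use Theorem 2(c) and Case 1. So let $B_i=\langle G\rangle$ be a bounded block, where the blocks of $G$ have smaller weight. By Case 2 we may assume that $X\setminus W\notin\Gamma$ for all finite $W$.

For a scheme $\Delta$ with blocks from $G$, let $\Gamma[\Delta]$ be $\Gamma$ with $B_i$ replaced by $\Delta$. It is lighter than $\Gamma$, and its members belong to $\Gamma$. By the induction hypothesis, for each finite $W$ some term outside $\Gamma[\Delta]$ is reducible to $X\setminus W$. By Theorem 1 these terms can be drawn from a finite set. Let $W$ increase to $X$. One term occurs infinitely often, so a single term $P_\Delta\notin\Gamma[\Delta]$ is reducible to every $X\setminus W$.

Let $T$ be the term whose only entry is the countable set of all $P_\Delta$. Then $T\le X$ by Proposition 4. If $T\in\Gamma$, then refining layer $i$ gives $T\setminus W\in\Gamma[\Delta]$ for some finite $W$ and some $\Delta$. But some copy of $P_\Delta$ misses $W$, a contradiction.

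*Case 4: $Y_n\setminus W\notin\Gamma$ for all $n$ and all finite $W$.*

Apply Case 3 to each $Y_n\setminus W$. As above, Theorem 1 gives a single term $P\notin\Gamma$ reducible to all these sets. Take $T=[\{P\}]$, and use Proposition 4(a) to send its $n$-th copy into $Y_n$.

Cases 2 and 4 together cover all possibilities. ∎

We now connect schemes with chains. The *hereditarily indecomposable* chains form the least family that contains the one-point chain and has the following closure property. If $C_0,C_1,\dots$ are members and each embeds in infinitely many of them, then $C_0+C_1+\cdots$ and $\cdots+C_1+C_0$ are members. Laver proved that, up to mutual embeddability, every countable scattered chain is a finite sum of hereditarily indecomposable chains [Lav71]; see also [Mon06].

**Proposition 7.** *(a) Suppose every member of an ideal $J$ is reducible to a chain from a family $\mathcal C$. Then every member of $\mathit{INIT}(J)$ is reducible to an $\omega$-sum of chains from $\mathcal C$, and every member of $\mathit{COINIT}(J)$ to an $\omega^*$-sum of such chains.*

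*(b) For every infinite hereditarily indecomposable $H$, the spaces reducible to $H$ form an unbounded block over a tame ideal.*

*Proof.* (a) A member of $\mathit{INIT}(J)$ is the increasing union of the closed sets $F_n=\mathrm{cl}\{x_0,\dots,x_n\}$, which are in $J$. Reduce $F_n\setminus F_{n-1}$ into the $n$-th summand. For $\mathit{COINIT}(J)$, use an increasing union of open sets in $J$ and reverse the order of the summands.

(b) We use induction. Let $H$ be a sum of $C_0,C_1,\dots$ as above, and let $G$ be the set of blocks of the infinite $C_n$. The spaces reducible to finite sums of the $C_n$, with repetitions allowed, form an ideal $J$ that includes these blocks. Deleting the points sent to one-point summands shows that $J=\langle G\rangle$.

Suppose $H=C_0+C_1+\cdots$. Then $H\in\mathit{INIT}(J)$. Conversely, every $\omega$-sum of finite sums of the $C_n$ embeds in $H$. So by (a) every member of $\mathit{INIT}(J)$ is reducible to $H$. The reversed sum gives $\mathit{COINIT}(J)$ in the same way. ∎

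**Theorem 4.** *For every countable chain $C$ there are finitely many classes $\mathcal O_1,\dots,\mathcal O_r\in\mathbf{TxtEx}$ of recursive languages such that, for every learnable class $\mathcal L$ and under oracle reductions,*
$$\mathcal L\not\le C\iff \mathcal O_i\le\mathcal L\ \text{ for some } i.$$
*In particular, this holds for $C=\mathcal L^Q$, for every $Q$.*

*Proof.* By Proposition 2(b) it suffices to find spaces $\mathcal O_i$. If $C$ is not scattered, the empty list works by Proposition 2(a). So let $C$ be a finite sum of hereditarily indecomposable chains.

If all summands are infinite, the result already follows from Proposition 7 and Theorems 3 and 1. The difficulty with a one-point summand is that it can receive only one language. We deal with this by a bounded search through the ways of filling these summands.

Call the one-point summands *special*, and let there be $s$ of them. Let $c<c'$ be special points or $\pm\infty$. Let $\Gamma(c,c')$ be the tame scheme formed by the blocks of the infinite summands between them. A space is in $\Gamma(c,c')$ iff it is reducible to the set of non-special points between $c$ and $c'$. Let $\mathcal T(c,c')$ be the finite subset that Theorem 1 gives for the terms outside $\Gamma(c,c')$.

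Fix a space $X\not\le C$. A *pinning* is an order-preserving injection $\pi$ from a finite set $W\subseteq X$ to the special points. We put $\pi\bot=-\infty$ and $\pi\top=+\infty$.

**Claim 3.** *For every pinning $\pi$ with domain $W$ there are $u<v$ in $W\cup\{\bot,\top\}$ such that $(U\cap D(v))\setminus W\notin\Gamma(\pi u,\pi v)$ for all neighbourhoods $U$ of $u$.*

*Proof.* Suppose not. For each $u\in W\cup\{\bot\}$ choose a neighbourhood $U_u$ such that $(U_u\cap D(v))\setminus W\in\Gamma(\pi u,\pi v)$ for all $v>u$ in $W\cup\{\top\}$. For $u,v\in W$ with $u\not<v$, we may assume that $U_u$ misses $D(v)$, and also misses $v$ if $v\ne u$.

Let $\Gamma=\Gamma(-\infty,+\infty)$ have length $k$. For $u<v$ define $h_{uv}$ on $X\setminus W$ as follows:

- on $U_u\cap D(v)$ it is the given witness, with levels numbered as in $\Gamma$;
- on $U_u\setminus D(v)$ it is $k+1$;
- outside $U_u$ it is $0$.

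Each $h_{uv}$ is admissible for $\Gamma$. Hence so is $h=\max_u\min_{v>u}h_{uv}$. Since $h_{\bot v}\ge1$ and $h_{u\top}\le k$, the function $h$ is a witness. Reduce each layer into its summand. This gives a reduction $\psi$ from $X\setminus W$ to the non-special points of $C$.

By construction, $\psi>\pi u$ on $U_u\setminus W$. Also $\psi<\pi v$ on $D(v)\setminus W$, because $U_u$ meets $D(v)$ only if $u<v$. Extend $\psi$ by $\pi$. The result is injective. We check that each point $z$ has a neighbourhood on which $\psi\ge\psi(z)$.

For $z\in W$, take $U_z$. For $z\notin W$, take a neighbourhood on which the inequality holds outside $W$. Shrink it to miss every $v\in W$ with $z\not<v$. The remaining $v\in W$ satisfy $\psi(z)<\pi v$.

So $\psi$ is continuous and $X\le C$, a contradiction. □

For each pinning $\pi$, fix $u,v$ as in Claim 3. Apply Theorem 3 to the traces on $D(v)\setminus W$ of a decreasing neighbourhood base at $u$. By Proposition 5 we may take the resulting term $T_\pi=[S_0,\dots,S_m]$ from $\mathcal T(\pi u,\pi v)$. It is reduced into $D(v)\setminus W$, and each neighbourhood of $u$ contains the image of a tail. Identifying its spine with the image, we have
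$$u=e_0<e_1<\dots<e_m<e_{m+1}=v,\qquad e_1,\dots,e_m\notin W.$$

Put $E_0=\emptyset$. Obtain $E_{t+1}$ from $E_t$ by adding the spines of all $T_\pi$ such that the domain of $\pi$ lies in $E_t$. Let $E=E_{s+1}$, ordered as in $X$. Start with all sets $S(\cdot,\cdot)$ empty. For every pinning with domain in $E_s$ and every $i\le m$, add the members of $S_i$ to $S(e_i,e_{i+1})$. Let $O=\mathrm{Fr}(E,S)$.

*We have $O\le X$.* Let $P\in S_i$. Under the reduction of $T_\pi$, its copies go into $D(e_{i+1})$. Almost all of them lie in any given neighbourhood of $e_i$ and miss any given finite set. So Proposition 4(b) applies.

*We have $O\not\le C$.* Suppose $\psi:O\to C$ is a reduction. Let $W_t$ be the set of points of $E_t$ with special image. These sets increase and have at most $s$ elements. So $W_t=W_{t+1}$ for some $t\le s$. The restriction $\pi$ of $\psi$ to $W_t$ is a pinning; let $u,v$ be its pair.

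The spine of $T_\pi$ lies in $E_{t+1}\setminus W_t$, so none of its points has special image. The natural map $T_\pi\to O$ is a reduction into $D(v)$, and every neighbourhood of $u$ contains the image of a tail. Hence $\psi$ sends a sufficiently late tail to non-special points between $\pi u$ and $\pi v$. This contradicts $T_\pi\notin\Gamma(\pi u,\pi v)$.

*Only finitely many $O$ arise.* At most $(s+1)^{|E_t|}$ pinnings have domain in $E_t$, and the $T_\pi$ come from a finite set that depends only on $C$. So $|E|$ is bounded independently of $X$. Each $S(u,v)$ is a union of entries of these finitely many terms. Thus, as $X$ varies, $O$ takes finitely many values up to homeomorphism. They form the required list. ∎

**Corollary 1.** *For every countable chain $C$ there are finitely many countable partial orders with the following property. A countable partial order $X$ has a linear extension embeddable in $C$ iff none of them has an order-preserving injection into $X$.*

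*Proof.* Give each partial order the topology of upward closed sets. Reductions are then the order-preserving injections. For a frame $O$ built from terms, define a partial order $\widehat O$ recursively, by placing each copy attached to $(u,v)$ above $u$ and below $v$. The identity reduces $O$ to $\widehat O$.

Suppose $\varphi$ reduces $O$ to a partial order $X$. All copies of large index attached to $(u,v)$ are mapped above $\varphi(u)$. Discard the other copies and use induction inside the remaining ones. This gives $\widehat O\le X$. So we may replace each frame in the proof of Theorem 4 by $\widehat O$. ∎

For the three basic strategies the lists are easy to write down. Put $\Lambda=[\{\bullet\},\emptyset]$. This is the class consisting of $N$ and all singletons.

**Proposition 8.** *Complete lists of obstructions are: $\Lambda$ for $\mathit{INIT}$; $[\emptyset,\{\bullet\}]$ for $\mathit{COINIT}$; and the pair $[\emptyset,\{\bullet\},\emptyset]$, $[\emptyset,\{\Lambda\}]$ for $\mathit{HALF}$.*

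*Proof.* The first two lists restate the definitions of $\mathit{INIT}(\mathit{FIN})$ and $\mathit{COINIT}(\mathit{FIN})$. Neither member of the third list is reducible to $\mathit{HALF}$, since a reduction would put infinitely many integers between two integers.

Let $X\not\le\mathit{HALF}$, and suppose $[\emptyset,\{\bullet\},\emptyset]\not\le X$. Then for all $x,y$, some neighbourhood of $x$ meets $D(y)$ in a finite set. So every $D(y)$ is in $\mathit{COINIT}(\mathit{FIN})$. The pivot given by Theorem 2(c) for $(\mathit{COINIT}(\mathit{FIN}),\mathit{INIT}(\mathit{FIN}))$ therefore has the form $(x,0)$.

Hence every neighbourhood $U$ of $x$ contains a point $y$ with $U\cap D(y)$ infinite. By first shrinking $U$, we can make $y$ avoid any given finite set. Proposition 4(b) gives $[\emptyset,\{\Lambda\}]\le X$. ∎

As an example, consider all half-spaces $\{z\in\mathbb Z^d\mid a\cdot z\ge b\}$, where $a$ is a primitive integer vector and $b\in\mathbb Z$. Nested half-spaces have the same $a$. So only finitely many contain a given lattice point and lie inside a given half-space. This excludes both obstructions to $\mathit{HALF}$. Fixing $a$ gives a copy of $\mathit{HALF}$. Thus the class is equivalent to $\mathit{HALF}$ under oracle reductions in every dimension $d\ge1$: finding the direction needs no separate component.

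## 7 Classes Beyond the $Q$-hierarchy

We next determine which classes can be measured on the scale at all. For a term $P$, put
$$F_0(P)=[\{P\},\emptyset],\qquad F_{i+1}(P)=[\{P\},\{F_i(P)\}],\qquad \Phi(P)=[\{F_i(P)\mid i\in N\}].$$
So $F_{i+1}(P)$ is a point with copies of $P$ below it and copies of $F_i(P)$ converging to it.

**Definition 9.** $A_0=[\{\bullet\}]$, $A_{n+1}=\Phi(A_n)$, and $\mathit{FANS}=[\{A_n\mid n\in N\}]$.

**Theorem 5.** *Under oracle reductions, a learnable class $\mathcal L$ is reducible to no $Q$-class iff $\mathit{FANS}\le\mathcal L$. No $Q$-class is reducible to $\mathit{FANS}$.*

*Proof.* Let $J_0=\mathit{FIN}$ and $J_{n+1}=\langle\mathit{INIT}(J_n),\mathit{COINIT}(J_n)\rangle$. By induction, $\mathcal L^Q\in J_n$ when $Q$ has length $n$. Conversely, suppose all members of $J_n$ are reducible to $\mathcal L^Q$. By Proposition 7(a), all members of $J_{n+1}$ are reducible to finite sums of copies of $\mathcal L^{(\mathit{HALF},Q)}$, and hence to $\mathcal L^{(\mathit{INIT},\mathit{HALF},Q)}$. So $\bigcup_nJ_n$ consists exactly of the spaces reducible to some $Q$-class.

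**Claim 4.** *If $J$ is an ideal and $P\notin J$, then $\Phi(P)\notin\langle\mathit{INIT}(J),\mathit{COINIT}(J)\rangle$.*

*Proof.* Otherwise every $F_i(P)$ belongs to one scheme $(B_1,\dots,B_k)$ made of these two blocks. Let $h$ be a witness on $F_k(P)$.

Let $x$ be the spine point of an occurrence of $F_{i+1}(P)$, and let $l=h(x)$. Choose a copy of $F_i(P)$ attached to $x$ that lies in $\{h\ge l\}$. If $B_l=\mathit{COINIT}(J)$, choose it also inside a neighbourhood of $x$ that meets layer $l$ in a member of $J$. Let $x'$ be its spine point.

If $h(x')=l$, then $\mathrm{cl}\{x'\}$ lies in layer $l$, and so it belongs to $J$ for either type of block. This is impossible, since it contains a copy of $P$. Thus $h(x')>h(x)$. Repeating the step gives $k+1$ different levels, a contradiction. □

Therefore $A_n\notin J_n$ for all $n$, and $\mathit{FANS}$ is reducible to no $Q$-class.

**Claim 5.** *Suppose $P$ is reducible to every space outside an ideal $J$, and let $J'=\langle\mathit{INIT}(J)\rangle$. Then $\Phi(P)$ is reducible to every space $X\notin\langle\mathit{COINIT}(J')\rangle$.*

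*Proof.* Put $X^0=X$. Let $X^{i+1}$ consist of the points of $X^i$ that have no relative neighbourhood in $J'$. These sets are closed, and $X^i\setminus X^{i+1}\in\mathit{COINIT}(J')$. So none of them is empty.

We show by induction on $i$ that $F_i(P)\le U\setminus W$ whenever $U$ is open, $U$ meets $X^{i+1}$, and $W$ is finite. The set $(U\cap X^i)\setminus W$ is not in $J'$, so it is not in $\mathit{INIT}(J)$. It therefore contains a point $y$ with $U\cap D(y)\notin J$. Then $P$ is reducible to every cofinite subset of $U\cap D(y)$. If $i>0$, the induction hypothesis reduces $F_{i-1}(P)$ to every cofinite subset of every neighbourhood of $y$. Now apply Proposition 4(b) in $U\setminus W$.

Taking $U=X$ and applying Proposition 4 once more gives $\Phi(P)\le X$. □

The term $A_0$ is reducible to every infinite space. By Claim 5, $A_n$ is reducible to every space outside $J_{2n}$. If $\mathcal L$ lies in no $J_n$, then neither does any cofinite subclass. Proposition 4 then gives $\mathit{FANS}\le\mathcal L$.

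Finally, linearly ordered subsets of $A_n$ have at most $n+1$ points. So $\mathit{FANS}$ contains no infinite chain, and no $Q$-class is reducible to it. ∎

Every scattered partial order has a scattered linear extension [BP69]. One might therefore expect transfinite strategies to reach every learnable class without a dense chain. This is false, and a single class accounts for all the failures. Like the space $S_0$ of [dB18], it is built on a tree of finite sequences, though its topology is different.

**Definition 10.** The points of $\mathit{TREE}$ are the finite words over the letters $c_n,d_n$, for $n\in N$. A set $V$ is open iff both of the following hold:

- if $\sigma d_n\tau\in V$, then $\sigma\in V$;
- if $\sigma\in V$, then for all large $n$, every word $\sigma c_n\tau$ is in $V$.

Let $\mathrm{up}(\sigma)$ consist of $\sigma$ and those prefixes of $\sigma$ that are followed in $\sigma$ by a letter $d_n$. The sets
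$$\mathrm{up}(\sigma)\cup\{\rho c_m\tau\mid\rho\in\mathrm{up}(\sigma),\ m\ge n,\ \tau\text{ a word}\}$$
form a neighbourhood base at $\sigma$. They all miss $D(\sigma)$, which consists of the words $\sigma d_m\tau$. So $\mathit{TREE}$ is a space.

**Theorem 6.** *Under oracle reductions, a learnable class $\mathcal L$ is reducible to no scattered chain iff $\mathit{TREE}\le\mathcal L$. Moreover $\mathit{INIT}\not\le\mathit{TREE}$, so $\mathit{TREE}$ is not complete.*

*Proof.* Let $\psi$ reduce $\mathit{TREE}$ to a chain. For each $\sigma$, all extensions of $\sigma d_0$ are mapped below $\psi(\sigma)$. For some $n$, all extensions of $\sigma c_n$ are mapped above it. Repeating this at $\sigma d_0$ and $\sigma c_n$ produces a copy of the dyadic rationals. So the chain is not scattered.

For the converse, the spaces reducible to scattered chains form an ideal $J$. By Proposition 7(a), every member of the scheme $(\mathit{INIT}(J),\mathit{COINIT}(J))$ is in $J$. A proper pivot for this scheme has $j=1$. So by Theorem 2(c), every space outside $J$ has a point $x$ such that neither $D(x)$ nor any punctured neighbourhood of $x$ is in $J$.

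Let $\mathcal L\notin J$. Process the words one at a time, prefixes first. We define sets $Z_\sigma\notin J$, starting with $Z_\sigma=\mathcal L$ for the empty word. At $\sigma$, remove from $Z_\sigma$ the finitely many points chosen so far, and choose a point $x_\sigma$ as above in what remains. With $U_n$ a decreasing neighbourhood base at $x_\sigma$ in $\mathcal L$, put
$$Z_{\sigma d_n}=Z_\sigma\cap D(x_\sigma),\qquad Z_{\sigma c_n}=Z_\sigma\cap U_n.$$
These sets are outside $J$, and $x_{\sigma\tau}\in Z_\sigma$ for all $\tau$. The map $\sigma\mapsto x_\sigma$ is injective, and preimages of open sets satisfy both conditions of Definition 10. So $\mathit{TREE}\le\mathcal L$.

Finally, the only points above $\sigma$ lie in the finite set $\mathrm{up}(\sigma)$. So $\mathit{INIT}\not\le\mathit{TREE}$. ∎

## 8 Reductions Without Oracles

**Theorem 7.** *Fix $Q$. There is no countable family of classes $\mathcal O_i$ of r.e. languages such that, for all $\mathcal L\in\mathbf{TxtEx}$, we have $\mathcal L\not\le^{\mathbf{TxtEx}}\mathcal L^Q$ iff $\mathcal O_i\le^{\mathbf{TxtEx}}\mathcal L$ for some $i$.*

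*Proof.* Suppose there is such a family. Let $\mathcal R$ be the class of principal initial segments of the rationals. All its subclasses are in $\mathbf{TxtEx}$. Its finite subclasses are finite chains, and are computably reducible to $\mathcal L^Q$. Hence every computable reduction of an $\mathcal O_i$ to $\mathcal R$ has infinite image.

For each pair of computable operators $(\Theta,\Psi)$, consider the set of $L\in\mathcal R$ for which the conditions of Definition 2 fail. This set is infinite too, since a cofinite subclass of $\mathcal R$ contains a dense chain and $\mathcal L^Q$ is scattered.

We have described countably many infinite subsets of $\mathcal R$. Choose $\mathcal L\subseteq\mathcal R$ that meets each of them and includes none, by deciding two new members at each step. Then no $\mathcal O_i$ is computably reducible to $\mathcal L$, and no computable pair reduces $\mathcal L$ to $\mathcal L^Q$. This is a contradiction. ∎

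## 9 Conclusions

Once oracles are allowed, each strategy given by a countable chain can fail for only finitely many reasons. These reasons need not be chains themselves. That is why upper and lower bounds taken from the $Q$-hierarchy may fail to meet, as they do for semi-hulls in [JK03]. The exact reach of the hierarchy is marked by $\mathit{FANS}$, and that of all scattered chains by $\mathit{TREE}$.

Two questions remain. How does the least number of obstructions for $\mathcal L^Q$ grow with the length of $Q$? And does Theorem 4 hold for reducibility to some member of an arbitrary family of countable chains? Theorems 5 and 6 give a positive answer for two such families.
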